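# How to Price Substitutable Data: Unbounded Instability of Uniform Prices, and a Remedy by Coupons

Claude

*Autonomous unpublished manuscript*

## Abstract

When sellers of substitutable data post uniform per-unit prices, an exact equilibrium may not exist. The strongest known obstruction lets a seller gain only a factor of 1.363, which leaves room for prices that are always nearly stable. We show that no such guarantee holds. With heterogeneous buyers whose valuations are linear, or CES with any exponent in $(0,1)$, there are markets with $m$ sellers and no $\alpha$-approximate pure equilibrium for some $\alpha=\Omega((\log\log m)^{1/4})$. For linear buyers and all constants $\alpha$ and $\epsilon>0$, it is NP-hard to distinguish markets with a $(1+\epsilon)$-approximate equilibrium from markets with no $\alpha$-approximate one.

We then show that a mild form of price discrimination removes the obstruction. If the platform gives each buyer one discount rate, valid on all datasets, a $(3+\epsilon)$-approximate equilibrium exists in which every buyer participates and spends her whole budget. This holds for any mixture of additively separable concave buyers with low utility thresholds, and Leontief or complementary CES buyers with positive, attainable thresholds.

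## 1. Introduction

A dataset can be sold to any number of buyers at once, so its price cannot be found by equating supply with demand. Kulkarni et al. (2026) and Chaudhury et al. (2026a) therefore define equilibrium prices for data through the sellers' incentives: no seller should gain by changing her price.

For homogeneous buyers, Kulkarni et al. (2026) found a sharp divide. With perfectly complementary data and positive utility thresholds, equilibria exist. With substitutable data they may not, and the authors recommend price discrimination as the remedy. This recommendation is costly, since for heterogeneous buyers it requires a separate price for every buyer–seller pair. It would also be unnecessary if ordinary prices were always close to stable.

The available evidence suggests that they might be. The best known counterexample has a gap of only $1.363$, and simulated price dynamics reach exact equilibria (Chaudhury et al., 2026a). We therefore ask:

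> *Can one public price per dataset always keep a market approximately stable? If not, how little price discrimination is enough?*

We show that the answer to the first question is no, for every constant factor. For the second, one number per buyer is enough in a broad class of markets.

### 1.1. Model and Contributions

There are $m$ sellers, each with one divisible dataset, and $n$ buyers. Buyers may differ in their budgets, valuations and minimum utility thresholds. Each buys her best affordable bundle. Prices form an *$\alpha$-equilibrium* if no seller can multiply her revenue by more than $\alpha$ by changing her price.

**Uniform prices.**

- For linear valuations, and for CES valuations with any exponent $\rho\in(0,1)$, some markets have no $\alpha$-equilibrium for $\alpha=\Omega((\log\log m)^{1/4})$ (Theorem 3.7). For $\rho<1$ demand is unique, so ties are not the cause.
- For linear valuations, finding a constant-factor equilibrium is NP-hard even when a nearly exact one exists (Theorem 3.8).
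- Linear markets with zero thresholds, and with budgets and positive values in $[1,\kappa]$, always have an $O(\log(2nm\kappa))$-equilibrium (Proposition 3.9).

**Coupons.** Each seller still posts one public price $p_j$. The platform fixes a factor $c_i\in(0,1]$ for each buyer, who then pays $c_ip_j$ per unit. Theorem 4.4 gives the following guarantees.

- A $(3+\epsilon)$-equilibrium with full participation and maximum revenue exists. The market may mix linear, CES, separable concave and Leontief buyers. Separable buyers need low thresholds: for a linear buyer, at most the value of her best single dataset. Complementary buyers need positive, attainable thresholds.
- For linear and Leontief buyers, the factor $3$ is attained, up to an additive $\epsilon$-fraction of the total budget, in time polynomial in the input size and $1/\epsilon$.

For heterogeneous linear buyers with zero thresholds, the picture is now as follows.

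| Pricing | Numbers posted | Stability that can be guaranteed |
|---|---|---|
| Uniform | $m$ | no constant factor (this paper) |
| Coupons | $m+n$ | $3+\epsilon$, but not exact (this paper) |
| Fully personalized | $mn$ | exact (Kulkarni et al., 2026) |

**Techniques.** Our lower bound uses a rich and a poor tier of buyers. A seller who reprices for the other tier abandons a few of her own customers, too few to attract any competitor. We arrange the sellers in a digraph with no short cycles in which every small set has a common out-neighbor. The first property keeps many of the abandoned groups thinly contested. The second supplies one competitor who can collect from all of them, and her gain grows like a harmonic sum. For coupons, we construct an approximate potential from the largest payment that each buyer would make at any rescaling of the price list.

**Other Related Work.** The closest work is Chaudhury et al. (2026a). Besides the $1.363$ bound, they show that there are piecewise-linear convex tariffs against which no uniform price gains more than a factor of $2$. Theorem 3.7 shows that their richer tariffs cannot be replaced by uniform prices, whatever the constant. Chaudhury et al. (2026b) instead study a response-aware solution concept. Pricing games without budgets are studied by Babaioff et al. (2013; 2014; 2016).

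We borrow several tools. Digraphs of the kind we need were shown to exist by Anbalagan et al. (2015), who used them for well-supported equilibria of bimatrix games. To obtain a size bound we construct them directly, by iterating the bounded-labeling idea of Alon et al. (2015). Lemma 3.3 extends a theorem and an averaging argument of Aharoni et al. (2023). Converting non-existence into hardness follows the pattern of Christodoulou et al. (2023). Approximate potentials appear in Chen & Roughgarden (2009), and ours has the logarithmic form of Eisenberg & Gale (1959).

## 2. Notation and Preliminaries

Buyer $i\in[n]$ has a budget $b_i>0$, a valuation $u_i:[0,1]^m\to\mathbb R_{\ge0}$ and a threshold $u_i^{\min}\ge0$. At prices $\mathbf p$ she maximizes $u_i(\mathbf x_i)$ subject to $\sum_jp_jx_{ij}\le b_i$. If the maximum is below $u_i^{\min}$, she leaves and pays nothing. She never buys a dataset on which her valuation does not depend. Seller $j$ earns $R_j=p_j\sum_ix_{ij}$. We write $\mathcal H_t=1+\frac12+\dots+\frac1t$.

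**Substitutable valuations.** A *$\rho$-CES* buyer, for $0<\rho\le1$, has $u_i(\mathbf x)=\sum_jw_{ij}x_j^\rho$ with values $w_{ij}\ge0$. The case $\rho=1$ is *linear*. More generally, a *separable* buyer has $u_i(\mathbf x)=\sum_jf_{ij}(x_j)$, where the $f_{ij}$ are continuous, concave and nondecreasing, vanish at $0$, and are not all zero.

**Complementary valuations.** A *complementary* buyer has one of the valuations
$$\Big(\sum_jw_{ij}x_j^{\rho}\Big)^{1/\rho}\ \ (\rho<0),\qquad \prod_jx_j^{w_{ij}},\qquad \min_j\frac{x_j}{w_{ij}},$$
where $j$ ranges over the nonempty set with $w_{ij}>0$. These are CES, Cobb–Douglas and Leontief, respectively. The exponent may vary across buyers.

**Approximate equilibrium.** An $\alpha$-equilibrium consists of prices and optimal bundles such that no seller $j$ can earn more than $\alpha R_j$ by changing her price, after which buyers choose again. Our negative results hold however buyers break ties. Our positive results hold however they break ties after a deviation.

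**Coupons.** With coupons $(c_i)$, buyer $i$ pays $c_ip_jx_{ij}$ to seller $j$. Coupons stay fixed when a seller deviates, and the platform neither pays nor receives money.

## 3. Uniform Prices

Fix $\rho\in(0,1]$. Put $\sigma=1/(1-\rho)$ if $\rho<1$, and $\sigma=2$ if $\rho=1$. We first prove three structural lemmas, then build a market and show that it has no $\alpha$-equilibrium.

### 3.1. Structural Results

The first lemma is all that we need to know about demand.

**Lemma 3.1.** *Consider a participating $\rho$-CES buyer with budget $b$, values $\mathbf w$ and optimal bundle $\mathbf x$. Let $w_j,p_j>0$, and suppose that $x_j<1$ or $p_j\ge b$. Then she spends her whole budget. Moreover, for every $k\ne j$ with $p_k>0$,*
$$p_kx_k\le\min\Big\{p_k,\ t,\ \frac{t^\sigma}{p_k^{\sigma-1}}\Big\},\qquad\text{where } t=\frac{w_k}{w_j}\,p_j. \tag{1}$$

*Proof.* If $x_j=1$ and $p_j\ge b$, all her money goes to $j$. Otherwise $x_j<1$, so no money is left over. If $x_k>0$, moving money from $k$ to $j$ does not help her, and hence $w_kx_k^{\rho-1}/p_k\ge w_j/p_j$. For $\rho<1$ this says $x_k\le(t/p_k)^\sigma$. For $\rho=1$ it says $p_k\le t$, which implies the same bound. Thus $p_kx_k\le p_k\min\{1,(t/p_k)^\sigma\}$, and this is at most $t$. □

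**Lemma 3.2.** *For integers $g,N\ge2$ there is a digraph with no directed cycle of length at most $g$, in which every set of at most $N$ vertices has at least $N$ common out-neighbors. Its vertex set $V$ satisfies $\log\log|V|=O(g\log N)$.*

*Proof.* Let $P=3N^g$. A vertex is a tuple $(A_0,\dots,A_g)$ of subsets of $[P]$ such that $|A_0|=1$, $|A_r|\le N^r$, and $A_0$ is disjoint from $A_1\cup\dots\cup A_g$. Thus $|V|\le P2^{gP}$. Draw an arc $u\to v$ when
$$A_{r-1}(u)\subseteq A_r(v)\qquad\text{for } r=1,\dots,g.$$
A cycle of length $r\le g$ through $v$ would give $A_0(v)\subseteq A_r(v)$, which is excluded.

Given a set $Y$ of at most $N$ vertices, put $A_r=\bigcup_{u\in Y}A_{r-1}(u)$ for $1\le r\le g$. Then $|A_r|\le N^r$, and these sets use at most $2N^g$ elements in total. At least $N$ choices remain for $A_0$, and each gives a common out-neighbor of $Y$. □

For a digraph $G$ with out-degrees $d(\cdot)$, let $\psi(G)=\sum_v\frac1{1+d(v)}$. Aharoni et al. (2023, Theorem 1.3) prove that a digraph with all out-degrees positive has a directed cycle of length at most $2\psi(G)$.

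**Lemma 3.3.** *If $G$ has $t$ vertices and no directed cycle of length at most $g$, then $\psi(G)\ge\min\{g/2,\mathcal H_t\}$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. If $G$ has no sink, apply the cited theorem. Otherwise,
$$\sum_v\big(\psi(G)-\psi(G-v)\big)=\psi(G)-\sum_{u:\,d(u)>0}d(u)\Big(\frac1{d(u)}-\frac1{d(u)+1}\Big).$$
The right side equals the number of sinks, which is at least $1$. So some $v$ has $\psi(G)\ge\psi(G-v)+1/t$, and the induction hypothesis finishes the proof. □

### 3.2. The Market

Fix an integer $\alpha\ge2$, and set
$$h=8\alpha,\quad \eta=1/h,\quad L=100\alpha^2,\quad M=6\alpha(3^L+1),\quad N=h(M+1).$$
Take the digraph of Lemma 3.2 with this $N$ and $g=2L$.

**Sellers.** There are two *tiers* $s\in\{0,1\}$. Tier $s$ has a *regular* seller $(v,s)$ for each $v\in V$, and $D=4\alpha+1$ further sellers called *anchors*. Let $q=2|V|$ be the number of regular sellers. Seller $(v,1-s)$ is a *follower* of $(u,s)$ if $u\to v$. The digraph with an arc from each regular seller to each of her followers also has no cycle of length at most $g$.

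**Scales.** Let $H=2\alpha Dh$. Choose positive integers $Z,\Theta,C,K,T$, in this order, large enough that
$$Z\ge2\alpha Dq,\qquad \frac{DH^\sigma}{\Theta^{\sigma-1}}\le\frac H2,\qquad C\ge h,\quad C^{\sigma-1}\ge(2D\Theta)^\sigma,$$
$$K\ge q^2C,\qquad T>C,\quad T^{\sigma-1}\ge K^{q\sigma+1}.$$
In particular $K\ge2(q+3)$. The budget scales of the two tiers are $\beta_0=1$ and $\beta_1=KT$.

**Buyers.** Buyers come in groups with a common budget. The *mass* of a group is the sum of its budgets. A group *ranks* a set of $d$ sellers if it is divided equally among the $d!$ ways of assigning them the values $K,K^2,\dots,K^d$. Fix either tier $s^*$. The groups are listed below, and all unlisted values are zero.

| Group | Budget | Mass | Values |
|---|---|---|---|
| Anchor group of tier $s$ | $H\beta_s$ | $Z$ | $1$ for each anchor of tier $s$ |
| Home group of regular seller $k$ of tier $s$ | $h\beta_s$ | $1$ | $2D$ for $k$; $1$ for each anchor of tier $s$ |
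| Spill group of regular seller $k$ of tier $s$ | $\beta_s$ | $\eta$ | $K^{q+1}$ for $k$; ranks the followers of $k$ |
| Seed group | $\beta_{s^*}$ | $M$ | ranks the regular sellers of tier $1-s^*$ |

To get whole numbers of buyers, multiply all masses by a suitable common integer, and measure revenue in that unit. Thresholds are arbitrary numbers in $[0,1]$, so a buyer participates whenever she can afford one whole dataset that she values.

The home groups give each regular seller a safe income, and the anchors remove that income if she prices too high. The seed group draws sellers out of their own tier. Their spill groups then become available to their followers.

### 3.3. Non-Existence of Approximate Equilibria

Suppose that this market has an $\alpha$-equilibrium with prices $\mathbf p$.

**Claim 3.4.** *In each tier $s$, some anchor has a price in $[h\beta_s,\Theta\beta_s]$.*

*Proof.* An anchor who deviates to $H\beta_s/D$ earns $Z/D$ from the anchor group. Indeed, each of its buyers either takes the whole dataset or, by Lemma 3.1, spends her whole budget while paying at most $H\beta_s/D$ to each other anchor.

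Hence every anchor currently earns at least $Z/(\alpha D)$. At most $q$ of this comes from home groups, so at least $Z/(2\alpha D)$ comes from the anchor group. Her price is therefore at least $H\beta_s/(2\alpha D)=h\beta_s$.

Suppose that all anchors of tier $s$ charge more than $\Theta\beta_s$. If one of them deviates to $H\beta_s$, then by (1) each buyer in the anchor group pays the others at most $DH^\sigma\beta_s/\Theta^{\sigma-1}\le H\beta_s/2$ in total. The deviator thus earns at least $Z/2$. But some anchor currently earns at most $(Z+q)/D\le 2Z/D<Z/(2\alpha)$, a contradiction. □

Call a regular seller of tier $s$ *settled* if her price lies in $[\beta_s,C\beta_s]$.

**Claim 3.5.** *At most $N$ regular sellers are unsettled, and fewer than $N$ regular sellers earn more than $3$.*

*Proof.* Let $k$ be a regular seller of tier $s$. If she deviates to $h\beta_s$, then by (1) each of her home buyers pays each anchor at most $h\beta_s/(2D)$, and pays the rest to her. She would earn at least $1/2$, so $R_k\ge1/(2\alpha)=4\eta$.

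If $k$ is unsettled, each home buyer pays her at most $\beta_s$. This is clear if $p_k<\beta_s$. If $p_k>C\beta_s$, apply (1) with $j$ the anchor of Claim 3.4, which bounds the payment by $(2D\Theta)^\sigma\beta_s/C^{\sigma-1}\le\beta_s$. So she earns at most $\eta$ from her home group, and at most $\eta$ from her own spill group.

Define a regular seller's *outside revenue* as what she earns from the seed group and from other sellers' spill groups. We have shown that every unsettled seller has outside revenue at least $2\eta$.

If $k$ is settled, then by (1) each buyer in her spill group pays each follower at most $C\beta_s/K$. All such groups together yield outside revenue at most $\eta q^2C/K\le1$. Let $S$ be the set of unsettled sellers and $R^{\rm out}$ the total outside revenue. Then
$$2\eta|S|\le R^{\rm out}\le M+\eta|S|+1 .$$
Hence $|S|\le(M+1)/\eta=N$ and $R^{\rm out}\le2(M+1)<N$. A regular seller who earns more than $3$ has outside revenue above $1$, so there are fewer than $N$ such sellers. □

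Call a seller *absent from tier 0* if her price is at least $T$, and *absent from tier 1* otherwise. A *migrant* is a regular seller who is absent from her own tier. Every other regular seller is absent from the opposite tier.

Let $X$ be the set of migrants. Settled sellers are not migrants, so $|X|\le N$. For $k\in X$, let $d(k)$ be the number of followers of $k$ in $X$.

**Claim 3.6.** *Suppose that a regular seller $j$ of tier $1-s$ deviates to the price $\beta_s$.*

1. *She earns at least $\frac{\eta}{2(1+d(k))}$ from the spill group of each migrant $k$ that she follows.*
2. *If $s=s^*$, she earns at least $\frac{M}{2(1+|X|)}$ from the seed group.*

*Proof.* Take a buyer in one of these groups. Her budget equals $j$'s new price, so Lemma 3.1 applies. She pays at most $\beta_s/K$ to each other seller of the following kinds.

- A seller ranked below $j$: here $t\le\beta_s/K$ in (1).
- A seller absent from tier $s=1$: her price is below $T=\beta_1/K$.
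- A seller absent from tier $s=0$: here $t\le K^q$, so the payment is at most $K^{q\sigma}/T^{\sigma-1}\le1/K$.

Suppose the buyer ranks $j$ above all other migrants in her ranking. Then every other seller that she values is of one of these kinds, including $k$ in case 1. She therefore pays at least half her budget to $j$. Such buyers make up at least a $1/(1+d(k))$ fraction of the group in case 1, and at least a $1/(1+|X|)$ fraction in case 2. □

**Theorem 3.7.** *There is an absolute constant $c>0$ such that, for every $\rho\in(0,1]$ and all sufficiently large $m$, some market with $m$ sellers and heterogeneous $\rho$-CES buyers has no $c(\log\log m)^{1/4}$-equilibrium under uniform prices. The thresholds may be taken all zero or all positive.*

*Proof.* We derive a contradiction in the market above.

*There are many migrants.* Each tier has $|V|\ge N$ regular sellers. By Claim 3.5, one in tier $1-s^*$ earns at most $3$. Claim 3.6 gives $M/(2(1+|X|))\le3\alpha$, so $|X|\ge3^L$.

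*Their spill groups are thinly contested.* Apply Lemma 3.3 to the follower digraph induced on $X$. Since $g/2=L$ and $\mathcal H_{|X|}\ge L$,
$$\sum_{k\in X}\frac1{1+d(k)}\ge L .$$
The migrants of some tier $s$ contribute at least $L/2$ to this sum.

*One seller can collect from all of them.* There are at most $N$ migrants in tier $s$, so by Lemma 3.2 they have at least $N$ common followers. By Claim 3.5, one of these earns at most $3$. By Claim 3.6, deviating to $\beta_s$ earns her at least
$$\frac\eta2\cdot\frac L2=\frac{100\alpha^2}{32\alpha}>3\alpha .$$
So the market has no $\alpha$-equilibrium.

The market has $q+2D$ sellers, and $\log\log(q+2D)=O(g\log N)=O(\alpha^4)$, independently of $\rho$. Any larger number of sellers is reached by adding sellers who each have one private buyer. □

### 3.4. Hardness of Mediation

A platform might hope to find stable prices at least when they exist. This is intractable as well.

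**Theorem 3.8.** *Fix $\epsilon>0$ and $\alpha\ge1+\epsilon$. Under uniform prices, with heterogeneous linear buyers and zero thresholds, it is NP-hard to distinguish markets that have a $(1+\epsilon)$-equilibrium from markets that have no $\alpha$-equilibrium.*

*Proof.* We may assume that $\alpha\ge2$ is an integer. Given a family $\mathcal F$ of triples, it is NP-hard to decide whether the elements can be colored $0$ and $1$ with no monochromatic triple (Lovász, 1973).

Create an *element seller* for each element. Give her a private group with budget $1$ and mass $\Lambda=\lceil2|\mathcal F|M/\epsilon\rceil$ that values only her dataset. For each $F\in\mathcal F$ and each $s^*\in\{0,1\}$, add a separate copy of the market of Section 3.2, with $Z\ge qD/\epsilon$ and $K\ge(2q+M)h/\epsilon$. Let the seed buyers of this copy also value the three element sellers of $F$, at $K^{q+1}$ each. Each copy has constant size, so the reduction is polynomial.

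*Suppose no valid coloring exists.* Given any prices, color each element by the tier from which her seller is absent. Some triple $F$ is monochromatic, say with color $s^*$. In the copy $(F,s^*)$, Claims 3.4 and 3.5 are unchanged. Claim 3.6 also holds, since the three extra sellers are absent from tier $s^*$ and $K\ge2(q+3)$. So the prices are not an $\alpha$-equilibrium.

*Suppose a valid coloring exists.* Let each element seller of color $s$ charge $\beta_s$. In tier $s$ of each copy, let regular sellers charge $h\beta_s$ and anchors charge $H\beta_s/D$.

- An element seller earns at least $\Lambda$, and can never earn more than $\Lambda+2|\mathcal F|M\le(1+\epsilon)\Lambda$.
- An anchor earns $Z/D$ from the anchor group. No price earns more there, since at a higher price the other anchors are bought first. Home groups add at most $q\le\epsilon Z/D$.
- A regular seller earns $1$ from her home group, where she has the best value per unit of money. By (1), she earns at least $\eta-qh/K$ from her spill group. At any price, her outside revenue is at most $(q+M)h/K$. To see this, apply (1) with $j$ the owner of each other spill group and, for the seed group, with $j$ an element seller of $F$ of color $s^*$. So she gains at most $(2q+M)h/K\le\epsilon$.

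These prices form a $(1+\epsilon)$-equilibrium. □

### 3.5. A Logarithmic Upper Bound

**Proposition 3.9.** *A linear market with zero thresholds, in which all budgets and positive values lie in $[1,\kappa]$, has a $4\log_2(8nm\kappa^3)$-equilibrium under uniform prices.*

*Proof.* Discard sellers that nobody values. Let $\lambda$ range over the powers of two in $[1/\kappa,4nm\kappa^2]$. There are $\ell\le\log_2(8nm\kappa^3)$ of them. Among price vectors whose entries are powers of two in $[1/(4nm\kappa),\kappa]$, let $\mathbf p$ maximize
$$\Psi(\mathbf p)=\sum_i\sum_\lambda\min\Big\{b_i,\sum_{k:\,w_{ik}/p_k\ge\lambda}p_k\Big\}.$$
The *contribution* of $j$ is the decrease in $\Psi$ when she is omitted. Linear buyers purchase in decreasing order of $w_{ik}/p_k$, so each term decreases by at most $i$'s payment to $j$. Her contribution is thus at most $\ell R_j$.

At a price $y$, seller $j$ earns at most
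$$\bar R(y)=\sum_{i:\,w_{ij}>0}\min\{y,(b_i-E_i(y))^+\},$$
where $E_i(y)$ is the total price of the other datasets with $w_{ik}/p_k>w_{ij}/y$. At $y_0=1/(m\kappa)$ each such dataset costs at most $1/m$, so $\bar R(y_0)\ge y_0$. Hence $\bar R(y)\le\bar R(y_0)$ for $y<y_0/n$. Also $\bar R(y)\le\bar R(\kappa)$ for $y>\kappa$. It therefore suffices to consider $y\in[y_0/n,\kappa]$.

Let $y'$ be the power of two in $(y/4,y/2]$. For each $i$ with $w_{ij}>0$, use the $\lambda$ in $(w_{ij}/y,2w_{ij}/y]$. These terms show that $j$'s contribution at price $y'$ is at least $\bar R(y)/4$. By maximality of $\mathbf p$, we get $\bar R(y)\le4\ell R_j$. □

## 4. Coupons

For homogeneous linear buyers, the personalized prices of Kulkarni et al. (2026) are $b_iw_j/\sum_kw_k$, a buyer term times a seller term. We show that prices of this product form give approximate stability even when valuations differ. We first assign coupons to every positive price vector $\mathbf p$, and then select $\mathbf p$ by a potential. Coupons may be any positive numbers during the argument, since a common rescaling of prices and coupons brings them into $(0,1]$.

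### 4.1. Substitutable Data

Fix a separable buyer $i$. For $t>0$, let $\xi_{ij}(t)$ be the largest maximizer of $f_{ij}(x)-tx$ on $[0,1]$. Put
$$r_{ij}(t)=t\,\xi_{ij}(t),\qquad r^*_{ij}=\max_{t>0}r_{ij}(t),\qquad U_i(\mathbf p)=\max_{\mu>0}\sum_jr_{ij}(\mu p_j).$$
The maxima exist because $r_{ij}$ is upper semicontinuous and $r_{ij}(t)\le\min\{t,f_{ij}(\xi_{ij}(t))\}$, which tends to $0$ as $t\to0$ and as $t\to\infty$. For every $\mathbf p$,
$$0<\max_jr^*_{ij}\le U_i(\mathbf p)\le\sum_jr^*_{ij}. \tag{2}$$
We call the buyer's threshold *low* if $u_i^{\min}\le\max_jr^*_{ij}$. For a $\rho$-CES buyer, $r^*_{ij}=\rho w_{ij}$.

Let $\mu_i$ attain $U_i(\mathbf p)$, and set
$$x_{ij}=\xi_{ij}(\mu_ip_j),\qquad c_i=\frac{b_i}{\mathbf p\cdot\mathbf x_i}. \tag{3}$$
This bundle maximizes $u_i(\mathbf x)-\mu_i\mathbf p\cdot\mathbf x$ and costs exactly $b_i$, so it is optimal for her. Its value is at least $\mu_i\mathbf p\cdot\mathbf x_i=U_i(\mathbf p)$, so a buyer with a low threshold participates. Seller $j$ receives the share $s_{ij}=r_{ij}(\mu_ip_j)/U_i(\mathbf p)$ of her budget.

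Now let $j$ deviate to $p_j'>0$, giving prices $\mathbf p'$. Put $s'_{ij}=r_{ij}(\mu_ip_j')/U_i(\mathbf p)$ and $z_{ij}=\min\{1,\max\{s_{ij},s'_{ij}\}\}$.

**Lemma 4.1.** *After the deviation, buyer $i$ pays seller $j$ at most $b_iz_{ij}$.*

*Proof.* The payment is at most $b_i$. Suppose that it exceeds both $b_is_{ij}$ and $b_is'_{ij}$, and let $\mathbf y$ be the new optimal bundle. Less money now goes to the other sellers, so $y_k<\xi_{ik}(\mu_ip_k)$ for some $k\ne j$. Also $y_j>\xi_{ij}(\mu_ip'_j)$.

By concavity, the right derivative of $f_{ik}$ at $y_k$ is at least $\mu_ip_k$, and the left derivative of $f_{ij}$ at $y_j$ is less than $\mu_ip'_j$. Moving a little money from $j$ to $k$ therefore improves $\mathbf y$, a contradiction. □

**Lemma 4.2.** $z_{ij}\le3s_{ij}+\log_2\big(U_i(\mathbf p')/U_i(\mathbf p)\big)$.

*Proof.* We drop the subscripts from $s,s',z$. Keeping the multiplier $\mu_i$ shows that $U_i(\mathbf p')\ge(1-s+s')U_i(\mathbf p)$. By (2), we also have $U_i(\mathbf p')\ge r^*_{ij}\ge sU_i(\mathbf p)$.

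If $s'\le s$, then $z=s$, and the logarithm is at least $\log_2\max\{1-s,s\}\ge-2s$.

If $s'>s$, then $0\le z-s\le1$, and the logarithm is at least $\log_2(1+z-s)\ge z-s$. □

The bound $U_i(\mathbf p')\ge r^*_{ij}$ is where coupons help. However far a seller moves her price, some rescaling brings the buyer back to her.

### 4.2. Complementary Data

Complementary buyers can be served without giving any seller a reason to deviate. As in the equilibrium states of Kulkarni et al. (2026), a binding threshold deters price increases.

**Lemma 4.3.** *Let $i$ be a complementary buyer with $0<u_i^{\min}\le u_i(\mathbf 1)$. For every positive $\mathbf p$ there is a coupon under which she participates and spends $b_i$, and no seller can collect more from her by deviating.*

*Proof.* Only sellers with $w_{ij}>0$ matter.

For a Leontief buyer, take $x_{ij}=u_i^{\min}w_{ij}$ and $c_i=b_i/(\mathbf p\cdot\mathbf x_i)$. After a deviation by $j$, she either leaves or buys at least $x_{ik}$ from each $k\ne j$. In both cases $j$ receives no more than before.

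In the other cases, her preferences are represented by $\sum_jf_{ij}(x_j)$, with $f_{ij}(x)=-w_{ij}x^\rho$ or $f_{ij}(x)=w_{ij}\ln x$. Then $\xi_{ij}(t)$ equals $\min\{1,(|\rho|w_{ij}/t)^{1/(1-\rho)}\}$ or $\min\{1,w_{ij}/t\}$, respectively. In both cases $t\,\xi_{ij}(t)$ is nondecreasing. By continuity, we can choose $\mu_i$ so that the bundle in (3) has value exactly $u_i^{\min}$. We use the coupon in (3).

If $j$ lowers her price, the exchange argument of Lemma 4.1 and this monotonicity show that she receives no more than before. By strict concavity, $\mathbf x_i$ is the only affordable bundle that meets the threshold. So if $j$ raises her price, the buyer leaves. □

### 4.3. Equilibrium Existence

**Theorem 4.4.** *Suppose that every buyer is either separable with a low threshold, or complementary with $0<u_i^{\min}\le u_i(\mathbf 1)$. Let $I$ be the set of separable buyers, let $B=\sum_{i\in I}b_i$, and let $\epsilon>0$.*

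1. *For suitable coupons there is a $(3+\epsilon)$-equilibrium in which every buyer participates and spends her whole budget.*
2. *If $I$ is nonempty and consists of linear buyers, this equilibrium can be chosen so that their Nash welfare is within a factor $\mathcal H_m$ of giving everyone all the data:*
$$\prod_{i\in I}\big(u_i(\mathbf x_i)/u_i(\mathbf 1)\big)^{b_i/B}\ge1/\mathcal H_m .$$
3. *If all buyers are linear or Leontief, one can compute coupons and prices with the same participation, revenue and welfare guarantees, under which no seller $j$ can earn more than $3R_j+\epsilon B$. The time is polynomial in the input size and $1/\epsilon$.*

*Proof.* Assign coupons by (3) and Lemma 4.3. Every buyer then participates and spends her budget. By Lemma 4.3, deviations gain nothing from complementary buyers, so we only need to control the revenue $R_j^I$ from buyers in $I$. Define
$$\Phi(\mathbf p)=\sum_{i\in I}b_i\log_2U_i(\mathbf p).$$
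By (2), $\Phi$ takes values in an interval of length at most $B\log_2m$. By Lemmas 4.1 and 4.2, the revenue of $j$ from $I$ after a deviation is at most
$$\sum_{i\in I}b_iz_{ij}\le3R_j^I+\Phi(\mathbf p')-\Phi(\mathbf p). \tag{4}$$

*(1)* Sellers valued by nobody in $I$ cannot gain. For each other seller, put $\delta_j=\max_{i\in I}b_ir^*_{ij}/\sum_kr^*_{ik}>0$. Choose $\mathbf p$ with $\Phi(\mathbf p)\ge\sup\Phi-\gamma$, where $\gamma=\frac{\epsilon}{3+\epsilon}\min_j\delta_j$.

Let $G_j$ be the supremum of the left side of (4) over $p_j'$. For any $i$, some $p'_j$ gives $r_{ij}(\mu_ip'_j)=r^*_{ij}$, so (2) implies $G_j\ge\delta_j$. Therefore
$$G_j\le3R_j^I+\gamma\le3R_j^I+\tfrac{\epsilon}{3+\epsilon}G_j,$$
which gives $G_j\le(3+\epsilon)R_j^I$.

*(2)* In the choice above we may also require $\Phi(\mathbf p)\ge\Phi(\mathbf 1)$. Let $w_{i(k)}$ be the $k$-th largest value of buyer $i$. Then $U_i(\mathbf 1)=\max_kk\,w_{i(k)}\ge u_i(\mathbf 1)/\mathcal H_m$. Since $u_i(\mathbf x_i)\ge U_i(\mathbf p)$, the bound follows.

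*(3)* Start at $\mathbf p=\mathbf 1$, and repeatedly change one price so as to increase $\Phi$. For a linear buyer,
$$U_i(\mathbf p)=\max_{k:\,w_{ik}>0}\ \frac{w_{ik}}{p_k}\sum_{l:\,w_{il}/p_l\ge w_{ik}/p_k}p_l .$$
As a function of $\log p_j$, the potential $\Phi$ is thus bounded and upper semicontinuous, and it is convex on each interval cut out by the at most $nm$ breakpoints $p_j=p_kw_{ij}/w_{ik}$ with $k\ne j$. It is therefore constant or maximized at a breakpoint.

By evaluating the logarithms to sufficient precision, we either find a step that gains at least $\epsilon B/2$ or certify that no step gains more than $\epsilon B$. There are at most $2\log_2(m)/\epsilon$ steps. Each new price is an old price times a ratio of two input values, so bit lengths stay polynomial. At termination, (4) gives the claimed bound, and $\Phi(\mathbf p)\ge\Phi(\mathbf 1)$ gives the welfare guarantee. □

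*Remark 4.5.* Coupons cannot guarantee an exact equilibrium. Take two sellers and three linear buyers with unit budgets, zero thresholds, and values $(1,1)$, $(1.1,1)$ and $(1.2,1)$. Suppose that some coupons admit an equilibrium. Both revenues are positive, and at most one buyer is indifferent between the sellers.

A small price increase by seller $j$ loses nothing from an indifferent buyer. Otherwise that buyer pays $j$ without buying all of the rival's data, and the rival gains by slightly undercutting. Hence every buyer who strictly prefers $j$ has $c_ip_j\ge1$, or else a small increase would be profitable. Such a buyer pays only $j$, so positive revenues force $1\le p_1/p_2\le1.2$.

Now seller 1, by pricing just below $p_2$, or seller 2, by pricing just below $p_1/1.2$, collects at least nearly $1/1.2$ from each of two buyers. This exceeds $3/2$ in total, while one of the sellers currently earns at most $3/2$.

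## 5. Discussion

For substitutable data and heterogeneous buyers, uniform prices cannot guarantee stability within any constant factor. A platform that only recommends prices also faces an NP-hard problem. One coupon per buyer restores a constant factor while each dataset keeps a single public price.

Our counterexamples are very large, and they say nothing about typical markets. This size is inherent in the tool we use: a digraph on $t$ vertices in which every pair has a common out-neighbor has girth at most $2\log_2\log_2t$ (Korándi & Sudakov, 2016). The exact growth rate of the best factor under uniform prices remains open, as does the best constant under coupons. Theorem 4.4 also holds complementary buyers at their thresholds, and it does not cover separable buyers with high thresholds. Removing these two limitations is a natural next step.
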